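# One Spike at a Time: The Sharp Noise Threshold of Tensor Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual deflation decomposes a tensor by fitting a rank-1 term, subtracting it, and repeating. We determine how errors propagate in this process when the input is an orthogonally decomposable symmetric tensor of order $p\ge3$ and rank $r$, perturbed by noise of operator norm $\varepsilon$. For unit weights, the worst-case error of a component is $\Theta(\varepsilon+r\varepsilon^p)$, and recovery breaks down at $\varepsilon\asymp r^{-1/p}$. We prove matching upper and lower bounds for every profile of weights. This settles the question of Mu, Hsu and Goldfarb (2017) of whether the noise tolerance of deflation must decay with the dimension. For Gaussian noise, we show that the dependence on the rank disappears. At every rank up to the dimension, each output agrees to lower order with that of an oracle who knows all the other components.

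> **Summary card**
>
> **Question.** How much noise can greedy rank-1 subtraction tolerate?
>
> **Method.** We derive an error recurrence and find a measure of error under which the recurrence contracts.
>
> **Answer.** With weights $\lambda_1\ge\dots\ge\lambda_r$, the accumulated error has order $\sum_i\varepsilon^p/\lambda_i^{p-1}$. Recovery can fail once this sum exceeds a constant multiple of $\lambda_r$.
>
> **What remains open.** Non-symmetric tensors and non-orthogonal components.

## 1 Introduction

Independent component analysis and moment methods for latent variable models both reduce to decomposing a symmetric tensor into orthogonal rank-1 terms [1]. The standard procedure extracts one term at a time. Without noise it is exact [2]. With noise, every subtraction leaves a remainder, and all later steps see that remainder as additional noise.

**Our setting.** We observe a symmetric tensor of order $p\geq 3$ on $\mathbb R^d$,
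$$
T=\sum_{i=1}^r Z_i^\star+E,\qquad Z_i^\star=s_i\lambda_i v_i^{\otimes p}. \tag{1}
$$
The $v_i$ are orthonormal, $s_i\in\{\pm1\}$, and $\lambda_1\ge\dots\ge\lambda_r>0$. Residual deflation computes
$$
R_1=T;\qquad Z_k=\texttt{rank-1}(R_k);\qquad R_{k+1}=R_k-Z_k\qquad(k=1,\dots,r). \tag{2}
$$

**Motivation.** For $r=d$, Mu, Hsu and Goldfarb [3] proved that (2) recovers every term with error $O(\|E\|)$, provided $\|E\|\lesssim\lambda_r/d^{1/(p-1)}$. They later asked whether the dependence on the dimension can be removed, or shown necessary by an example [4, Open Question 1]. They expected it to be necessary. To our knowledge, neither a lower bound nor a worst-case guarantee for (2) at larger noise was known.

To allow inexact steps, we use the numerical error model of Vandchali, Liao and Kyrillidis [5] for sequential low-rank regression. They compare each computed term with the exact best fit of the *actual* residual. This separates the error made at a step from the error inherited by it, and gives a recurrence. Their recurrence grows by a factor of at least 2 per step. We show that its tensor analogue, written in the right variables, contracts.

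**Contributions.**

- *Error Propagation Bound.* We bound the accumulated error for all weights and for inexact subroutines. For equal weights, the tolerated noise level rises from $r^{-1/(p-1)}$ to $r^{-1/p}$ (Theorem 1).
- *Matching Lower Bound.* Both the error bound and the threshold are sharp up to constants. This answers the question of [4] (Theorem 2).
- *Gaussian Noise.* Deflation succeeds at the optimal signal-to-noise ratio, up to a constant, for every $r\le d$ (Theorem 3).

## 2 Background

For a symmetric tensor $A$, we write $Ax^p$, $Ax^{p-1}$ and $Ax^{p-2}$ for the scalar, vector and matrix obtained by contracting with copies of $x$. The operator norm is $\|A\|=\max_{\|x\|=1}|Ax^p|$. It equals the norm of $A$ as a multilinear form (Theorem 5). For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm. Angles are taken between lines. The constants $c,C>0$ depend only on $p$ and may change from line to line.

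**Problem setup.** We put $P_i(z)=s_i\lambda_i z^{\otimes p}$, so that $Z_i^\star=P_i(v_i)$. Each output has the form $Z_k=\mu_kx_k^{\otimes p}$ with $\|x_k\|=1$. The Frobenius error controls both its weight and its direction:
$$
\max\big\{\,\big||\mu_k|-\lambda_i\big|,\ \lambda_i\sin\angle(x_k,v_i)\big\}\le\|Z_k-Z_i^\star\|_F. \tag{3}
$$
Our results are stated in terms of
$$
\Gamma_k(t)=\sum_{i=1}^k\frac{t^p}{\lambda_i^{p-1}},\qquad \Gamma(t)=\Gamma_r(t).
$$
Note that $\Gamma(t)\le c\lambda_r$ implies $t\le c^{1/p}\lambda_r$.

We model the subroutine as in [5, Definition 1].

**Definition 1 (Numerical error).** A *best fit* of $R$ is a minimizer of $\|R-Z\|_F$ over tensors $Z=\mu x^{\otimes p}$. A run of (2) has *numerical error at most $\delta$* if each $Z_k$ has this form and lies within Frobenius distance $\delta$ of a best fit of $R_k$. The run is *exact* if $\delta=0$.

Numerical errors and tie-breaking may be adversarial.

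**Related works.** Anandkumar et al. [1] analyzed deflation with the power method for $p=3$ and $\|E\|\lesssim\lambda_r/r$. Wang and Anandkumar [6] relaxed the condition for noise that is weakly correlated with the signal. Two ideas that we use come from [1, 3]: the localization of a best fit near one component, and the fact that a deflation error has a higher-order effect on the remaining components. For matrices, the recurrence of [5] has a predecessor in [7].

*Other estimators.* Dimension-free guarantees are known if one replaces subtraction by near-orthogonality constraints [4], or fits all components jointly [8]. Auddy and Yuan [8] also show that the joint fit attains the rank-1 minimax rate under Gaussian noise. Neither result applies to (2). To separate tensor norms from matricized norms, [8] shifts all factors by a common vector. Our lower bound uses a perturbation of a similar shape.

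*Spiked tensors.* The Gaussian model with $r=1$ is due to Montanari and Richard [9]. Deflation has been analyzed asymptotically for a fixed number of possibly correlated spikes [10]. Here the spikes are orthogonal, but their number may equal $d$.

## 3 Error propagation under arbitrary noise

We begin with the upper bound, which is proved in Appendices A and B.

**Theorem 1.** *Let $\|E\|\le\varepsilon$, let the numerical error be at most $\delta$, and put $\tau=\varepsilon+\delta$. If $\Gamma(\tau)\le c\lambda_r$, then there is a permutation $\pi$ such that*
$$
\|Z_k-Z^\star_{\pi(k)}\|_F\le C\big(\tau+\Gamma_k(\tau)\big)\quad\text{for all }k,\qquad \frac1r\sum_{k=1}^r\|Z_k-Z^\star_{\pi(k)}\|_F^2\le C\tau^2 .
$$

Thus step $i$ adds only about $\tau^p/\lambda_i^{p-1}$ to the error of later steps. The average error stays at the noise level throughout, so only a small fraction of the components can have much larger error. The next theorem shows that this does happen. Its proof is in Appendix C.

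**Theorem 2.** *Let $3\le r\le d$ and $\varepsilon>0$. Fix any orthonormal $v_i$ and any weights $\lambda_i$, with all $s_i=1$.*

*(i) If $\Gamma(\varepsilon)\le\lambda_r$, there is a symmetric $E$ with $\|E\|\le\varepsilon$ such that every exact run and every permutation $\pi$ satisfy*
$$
\max_k\ \lambda_{\pi(k)}\sin\angle(x_k,v_{\pi(k)})\ge c\big(\varepsilon+\Gamma(\varepsilon)\big).
$$

*(ii) If $\varepsilon\le c\lambda_r$ and $\Gamma(\varepsilon)\ge C\lambda_r$, there is a symmetric $E$ with $\|E\|\le\varepsilon$ such that every exact run has two outputs with $\sin\angle(x_k,v_1)\le1/100$. Some $v_j$ then makes an angle of at least $\pi/4$ with all $r$ outputs.*

By (3), the two theorems match. The worst-case error is $\Theta(\varepsilon+\Gamma(\varepsilon))$, and the noise threshold is
$$
\varepsilon^\star\asymp\Big(\lambda_r\Big/\sum_{i=1}^r\lambda_i^{1-p}\Big)^{1/p}.
$$

**Remark 1.** For unit weights and large $r$ there are three regimes.

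| Noise level | Worst-case error |
|---|---|
| $\varepsilon\lesssim r^{-1/(p-1)}$ | $\Theta(\varepsilon)$ |
| $r^{-1/(p-1)}\lesssim\varepsilon\lesssim r^{-1/p}$ | $\Theta(r\varepsilon^p)$ |
| $\varepsilon\gtrsim r^{-1/p}$ | a component can be missed |

The upper bound in the first row is the result of [3]. The other two rows, with $r=d$, answer the question of [4]. The dependence on the dimension is necessary. The exponent $1/(p-1)$ is exactly right for error $O(\varepsilon)$, while the exponent for recovery is $1/p$.

## 4 Error propagation under Gaussian noise

The perturbation in Theorem 2 tilts many components in one common direction. Random noise does not do this. Let $E=\sigma G$, where $G$ is a standard Gaussian vector in the space of symmetric tensors with the Frobenius inner product. Then $\|E\|$ has order $\sigma\sqrt d$.

As a benchmark, let $Z_i^\circ$ be a best fit of $Z_i^\star+E$. This is the maximum likelihood estimate of $Z^\star_i$ for an oracle who subtracts the other $r-1$ components exactly.

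**Theorem 3.** *Let $d\ge2$, $r\le d$ and $\sigma\sqrt d+\Gamma(\delta)\le c\lambda_r$. With probability at least $1-Cd^{-10}$, the following holds. Each $Z_i^\circ$ is unique and satisfies $\|Z_i^\circ-Z_i^\star\|_F\le C\sigma\sqrt d$. Every run with numerical error at most $\delta$ admits a permutation $\pi$ such that*
$$
\|Z_k-Z^\circ_{\pi(k)}\|_F\le C\big(\sigma\log^3d+\delta+\Gamma_k(\delta)\big)\quad\text{for all }k .
$$

The proof is in Appendix D. An exact run therefore has error $O(\sigma\sqrt d)$ in every component, and only $O(\sigma\log^3 d)$ of it is caused by the presence of the other components. The condition $\lambda_r\gtrsim\sigma\sqrt d$ is necessary already for $r=1$ [9]. For comparison, when $p=3$ and $r=d$, the guarantee of [3] requires $\lambda_r\gtrsim\sigma d$.

## 5 Limitations

As in [3, 4], our results concern the deflation loop. Computing a best fit is NP-hard in general [11], and we do not claim a polynomial-time subroutine at these noise levels. The constants depend on $p$ and are not optimized. Theorem 2 takes all signs positive, which loses no generality when $p$ is odd. We report no experiments.

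## 6 Conclusion

The single quantity $\Gamma(\varepsilon)$ determines both the worst-case accuracy of tensor deflation and the point at which it fails. Gaussian noise does not produce this accumulation. Two directions remain:

- *Non-symmetric Tensors:* determine whether the same law holds when each mode has its own factors.
- *Sampling Noise:* extend Theorem 3 to empirical moment tensors, which are not rotation invariant.

## A Proof of Theorem 1

The proof has two ingredients. The first describes a single step. It refines [3, Theorem 2.2]: the norm of the perturbation is used only to locate the best fit, and the error is then controlled by a gradient at one point.

**Lemma 1.** *There are $\rho\in(0,\frac12]$ and $c_0\in(0,\frac14]$, depending only on $p$, with the following property. Let $R=\sum_{i\in J}P_i(v_i)+N$, with any orthonormal $v_i$, signs $s_i$ and weights $\lambda_i\ge0$. Suppose that $\Lambda=\max_{i\in J}\lambda_i>0$ and $\|N\|\le\eta\le c_0\Lambda$. Then every best fit of $R$ equals $P_j(z)$ for some $j\in J$ and $z$ with*
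$$
\lambda_j\ge\Lambda-2\eta\ge\Lambda/2,\qquad\|z-v_j\|\le\rho,\qquad(R-P_j(z))z^{p-1}=0 .
$$
*Moreover,*
$$
\lambda_j\|z-y\|\le2\,\big\|(R-P_j(y))y^{p-1}\big\|\qquad\text{whenever }\|y-v_j\|\le\rho. \tag{4}
$$
*In particular, $\lambda_j\|z-v_j\|\le2\|Nv_j^{p-1}\|\le2\eta$.*

The second ingredient generalizes Theorem 1 by comparing the outputs with arbitrary reference vectors $y_i$. We will use it again for Gaussian noise.

**Theorem 4.** *Let $y_1,\dots,y_r\in\mathbb R^d$, and let $H$ have columns $h_i=\lambda_i(y_i-v_i)$. Suppose that $\|E\|\le\varepsilon$, $\|H\|\le\varepsilon$, and*
$$
\Big\|\Big(T-\sum_{i\in S\cup\{j\}}P_i(y_i)\Big)y_j^{p-1}\Big\|\le\zeta \tag{5}
$$
*for all $S\subset[r]$ and $j\notin S$ with $\lambda_j\ge\frac12\max_{i\notin S}\lambda_i$. Let the numerical error be at most $\delta$, and put $\tau=\zeta+\delta$. If $\varepsilon+\Gamma(\tau)\le c\lambda_r$, then both bounds of Theorem 1 hold with $P_i(y_i)$ in place of $Z_i^\star$.*

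To deduce Theorem 1, take $y_i=v_i$. Then $H=0$ and the vector in (5) is $Ev_j^{p-1}$, so we may take $\zeta=\varepsilon$. The hypothesis $\Gamma(\tau)\le c\lambda_r$ gives $\varepsilon\le c^{1/p}\lambda_r$. Hence Theorem 4 applies after decreasing $c$. ∎

## B Missing proofs from Appendix A

### B.1 Proof of Lemma 1

A best fit is $\mu x^{\otimes p}$, where $x$ maximizes $|Rx^p|$ on the unit sphere, $\mu=Rx^p$, and $Rx^{p-1}=\mu x$. Let $j$ maximize $\lambda_i|\langle v_i,x\rangle|^{p-2}$. Since $\sum_i\langle v_i,x\rangle^2\le1$,
$$
\Lambda-\eta\le|\mu|\le\lambda_j|\langle v_j,x\rangle|^{p-2}+\eta .
$$
It follows that $\lambda_j\ge\Lambda-2\eta$, that $\|R\|\le\Lambda+\eta\le3\lambda_j$, and that $|\langle v_j,x\rangle|\ge1-2c_0$.

Replacing $(\mu,x)$ by $((-1)^p\mu,-x)$ if needed, we get $\|x-v_j\|\le2\sqrt{c_0}$. Hence
$$
|\mu-s_j\lambda_j|\le p\|R\|\,\|x-v_j\|+\eta\le C\sqrt{c_0}\,\lambda_j .
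$$
So the best fit is $P_j(z)$ with $z=(s_j\mu/\lambda_j)^{1/p}x$ and $\|z-v_j\|\le C\sqrt{c_0}$. Stationarity says that $\Phi(z)=0$, where
$$
\Phi(y)=-\frac{s_j}{\lambda_j}(R-P_j(y))y^{p-1}=\|y\|^{2p-2}y-\frac{s_j}{\lambda_j}Ry^{p-1}. \tag{6}
$$

Because $p\ge3$, the components $i\ne j$ do not contribute to $Rv_j^{p-2}$. For small $c_0$, this gives
$$
D\Phi(v_j)=I+(p-1)v_jv_j^\top-(p-1)\frac{s_j}{\lambda_j}Nv_j^{p-2}\succeq\tfrac34I .
$$
Since $\|R\|\le3\lambda_j$, we have $\|D^2\Phi\|\le C$ within distance 1 of $v_j$. Choose $\rho$ so that $D\Phi\succeq\frac12I$ within distance $\rho$ of $v_j$. Then decrease $c_0$ so that $\|z-v_j\|\le\rho$. For $y$ in this ball, $\langle\Phi(y)-\Phi(z),y-z\rangle\ge\frac12\|y-z\|^2$, which gives (4). ∎

### B.2 Proof of Theorem 4

Write $\Gamma_k=\Gamma_k(\tau)$, $\theta=\varepsilon/\lambda_r$, $Y=[y_1,\dots,y_r]$ and $g_{ij}=\langle y_i,y_j\rangle$. The matrix $Y$ is within $\theta$ of $[v_1,\dots,v_r]$ in spectral norm. Hence
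$$
\|Y\|\le2,\qquad\sum_{i:\,i\ne j}g_{ij}^2\le\|Y^\top Y-I\|^2\le9\theta^2\le1. \tag{7}
$$
We will choose constants $K$, then $K'$, and finally $c$. Constants written $C$, $C_1$ or $C_2$ in Steps 1–3 do not depend on these three choices.

**Induction hypothesis.** After $k$ steps there are distinct indices $S_k=\{\pi(1),\dots,\pi(k)\}$ with $\lambda_{\pi(l)}\ge\lambda_l/2$, and $Z_l=P_i(y_i+f_i)$ for $i=\pi(l)$. Define the error $t_i$, its excess $u_i$ over $K\tau$, and the total excess $U_k$ by
$$
t_i=\lambda_i\|f_i\|,\qquad u_i=(t_i-K\tau)_+,\qquad U_k=\Big(\sum_{i\in S_k}u_i^2\Big)^{1/2}.
$$
The hypothesis also asserts that
$$
U_k\le K'(\tau+\Gamma_k). \tag{8}
$$
All of this is trivial for $k=0$. Assume it holds up to some $k<r$.

Put $m_k=\max_{i\in S_k}t_i$ and $Q_k=\sum_{i\in S_k}\lambda_i\|f_i\|^p$, with $m_0=Q_0=0$. Since $t_i\le K\tau+u_i$,
$$
m_k\le K\tau+U_k,\qquad Q_k\le(4K)^p\,\Gamma_k+2^p(U_k/\lambda_r)^{p-1}U_k. \tag{9}
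$$
By (8), taking $c$ small makes $U_k$, $m_k$ and $Q_k$ arbitrarily small multiples of $\lambda_r$. In particular, $\|f_i\|\le1$.

**Step 1: the next output belongs to a new component.** Let $e_i=h_i/\lambda_i+f_i$. Then $R_{k+1}=\sum_{i\notin S_k}P_i(v_i)+N$, where
$$
N=E-\sum_{i\in S_k}\big[P_i(v_i+e_i)-P_i(v_i)\big].
$$
For a unit vector $x$, the inequality $|(\alpha+\beta)^p-\alpha^p|\le C(|\alpha|^{p-1}|\beta|+|\beta|^p)$ gives
$$
|Nx^p|\le\varepsilon+C\sum_{i\in S_k}\Big(\langle v_i,x\rangle^2\lambda_i\|e_i\|+\frac{|\langle h_i,x\rangle|^p}{\lambda_r^{p-1}}+\lambda_i\|f_i\|^p\Big)\le C(\varepsilon+m_k+Q_k).
$$
Here we used $\sum_i|\langle h_i,x\rangle|^p\le\|H\|^p\le\varepsilon^p$. The right side is at most $c_0\lambda_r$.

Lemma 1 therefore yields an index $j=\pi(k+1)\notin S_k$ with $\lambda_j\ge\frac12\max_{i\notin S_k}\lambda_i\ge\lambda_{k+1}/2$. Apply (4) with $y=y_j$, and use (5). Then account for the numerical error with Lemma 4(b). We obtain $Z_{k+1}=P_j(y_j+f_j)$ with
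$$
t_j\le C\big(\tau+\|\xi_j\|\big),\qquad\xi_j=\sum_{i\in S_k}\big[P_i(y_i+f_i)-P_i(y_i)\big]y_j^{p-1}.
$$

**Step 2: the inherited error.** Put $b_{ij}=\langle f_i,y_j\rangle$ and
$$
A_j=\Big(\sum_{i\in S_k}g_{ij}^2t_i^2\Big)^{1/2},\qquad B_j=\sum_{i\in S_k}\lambda_i|b_{ij}|^{p-1}\|f_i\| .
$$
Expanding $\xi_j$ gives
$$
\xi_j=\sum_{i\in S_k}s_i\lambda_i\big[(g_{ij}+b_{ij})^{p-1}-g_{ij}^{p-1}\big]y_i+\sum_{i\in S_k}s_i\lambda_i(g_{ij}+b_{ij})^{p-1}f_i .
$$
In the first sum, the coefficient of $y_i$ is at most $C(|g_{ij}|t_i+\lambda_i|b_{ij}|^{p-1})$ in absolute value. Since $p\ge3$, we have $\lambda_i|b_{ij}|^{p-1}\le Cm_k\|f_i\|$, and so $\sum_i\lambda_i^2|b_{ij}|^{2p-2}\le Cm_kB_j$. As $\|Y\|\le2$, the first sum has norm at most $C(A_j+\sqrt{m_kB_j})$.

The second sum has norm at most $C(\sum_ig_{ij}^2t_i+B_j)\le C(A_j+B_j)$, by Cauchy–Schwarz and (7). Thus
$$
t_j\le C_1\big(\tau+A_j+\sqrt{m_kB_j}+B_j\big).
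$$
Set $K=2C_1$, and take $c$ so small that $3\theta K\le1$. By (7), $A_j\le\tau+(\sum_{i\in S_k}g_{ij}^2u_i^2)^{1/2}$. Subtracting $K\tau$ leaves
$$
u_j\le C_1\Big[\Big(\sum_{i\in S_k}g_{ij}^2u_i^2\Big)^{1/2}+\sqrt{m_kB_j}+B_j\Big]. \tag{10}
$$

**Step 3: the recurrence contracts.** Every earlier index satisfied (10) at its own step, with sums over the indices removed before it and with $m_l\le m_k$. The key fact is that one error vector $f_i$ cannot have a large overlap with many later components. Indeed, $\sum_j|b_{ij}|^{p-1}\le\|Y^\top f_i\|^{p-1}\le(2\|f_i\|)^{p-1}$, and therefore
$$
\sum_{j\in S_{k+1}}B_j\le2^pQ_k .
$$
Take the $\ell_2$ norm of (10) over $j\in S_{k+1}$, and use (7):
$$
U_{k+1}\le C_1\big(3\theta U_k+\sqrt{2^pm_kQ_k}+2^pQ_k\big)\le3C_1\theta U_k+\tfrac14m_k+C_2Q_k .
$$
Now insert (9). For small $c$ we have $3C_1\theta+2^pC_2(U_k/\lambda_r)^{p-1}\le\frac14$. Hence
$$
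U_{k+1}\le\tfrac12U_k+C_3(\tau+\Gamma_k),
$$
where $C_3$ depends only on $p$ and $K$. With $K'=2C_3$, this proves (8) for $k+1$.

**Conclusion.** We have $t_{\pi(k)}\le K\tau+U_k\le C(\tau+\Gamma_k)$. Also $\Gamma_r^2\le\lambda_r\Gamma_r\le r\tau^p/\lambda_r^{p-2}\le r\tau^2$, so
$$
\sum_it_i^2\le2rK^2\tau^2+2U_r^2\le Cr\tau^2 .
$$
Lemma 4(a) converts both estimates into Frobenius bounds. ∎

## C Proof of Theorem 2

**Proof overview.** We choose noise that tilts each $v_i$ by about $a/\lambda_i$ toward a common vector $w$. Subtracting a tilted term leaves behind $-(a^p/\lambda_i^{p-1})w^{\otimes p}$. These remainders add up to a new rank-1 component.

### C.1 The construction

Let $I\subset\{2,\dots,r\}$, let $w$ be a unit vector orthogonal to $v_i$ for all $i\in I$, and let $a>0$. Put $\theta_i=a/\lambda_i$ and $\gamma_S=\sum_{i\in S}\lambda_i\theta_i^p$. Define a symmetric tensor $F$ by
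$$
Fx^p=pa\,\langle w,x\rangle\sum_{i\in I}\langle v_i,x\rangle^{p-1}.
$$
Then $\|F\|\le pa$, $Fv_1^{p-1}=0$, and $Fv_i^{p-1}=aw$ for $i\in I$.

Let $W=0$ if $r\in I$, and let $W$ be a fixed multiple of $v_r^{\otimes p}$ otherwise. For $S\subset I$, call a residual *$S$-tilted* if
$$
R=\sum_{i\in I}\lambda_iv_i^{\otimes p}+W+F-\sum_{i\in S}\lambda_i(v_i+e_i)^{\otimes p},
$$
where $\|e_i-\theta_iw\|\le L\theta_i^2$ and $e_i\perp v_l$ for all $i\in S$ and $l\in I\setminus S$. The constant $L=L(p)$ is fixed in the next proof.

**Lemma 2.** *Let $a\le c\lambda_r$ and $\gamma_I\le3\lambda_r$, and let $R$ be $S$-tilted.*

*(a) We have*
$$
R=\sum_{i\in I\setminus S}\lambda_iv_i^{\otimes p}+W-\gamma_Sw^{\otimes p}+N,\qquad\|N\|\le\eta_S:=C_4\big(a+\sqrt{a\gamma_S}\big).
$$

*(b) Suppose Lemma 1 applies to $R$, with an orthogonal part that includes the terms $\lambda_iv_i^{\otimes p}$ for $i\in I\setminus S$. If the chosen best fit has index $j\in I\setminus S$, then the next residual is $(S\cup\{j\})$-tilted.*

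*Proof.* We prove (b) first, since it determines $L$. Apart from $\lambda_jv_j^{\otimes p}$ and $F$, every term of $R$ is a power of a vector orthogonal to $v_j$. So the map (6) satisfies
$$
\Phi(v_j)=-\theta_jw,\qquad\|D\Phi(v_j)w-w\|\le p^2\theta_j .
$$
Since $\|D^2\Phi\|\le C$, Taylor's theorem gives $\|\Phi(v_j+\theta_jw)\|\le C\theta_j^2$, with $C$ independent of $L$. By (4), the best fit $\lambda_jz^{\otimes p}$ satisfies $\|z-v_j-\theta_jw\|\le L\theta_j^2$ with $L=2C$. We take $c$ so small that $L\theta_i\le1$ and $\theta_i\le\rho/2$ for all $i$.

For $l\in I\setminus(S\cup\{j\})$, put $z_l=\langle v_l,z\rangle$. The $v_l$-coordinate of the equation $\Phi(z)=0$ reads
$$
\lambda_j\|z\|^{2p-2}z_l=\lambda_lz_l^{p-1}+(p-1)a\langle w,z\rangle z_l^{p-2}.
$$
Since $\lambda_l\le2\lambda_j$ and $|z_l|\le2\theta_j$, the right side is at most $Ca|z_l|$ in absolute value. The left side is at least $4^{1-p}\lambda_j|z_l|$ in absolute value. Hence $z_l=0$, which proves (b).

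For (a), fix a unit vector $x$ and expand $\sum_{i\in S}\lambda_i(\langle v_i,x\rangle+\langle e_i,x\rangle)^p$. We group the terms by their degree $q$ in $\langle v_i,x\rangle$, and use $\|e_i\|\le2\theta_i$.

- The terms with $q=p$ cancel the components in $S$.
- The terms with $2\le q<p$ total at most $Ca\sum_i\langle v_i,x\rangle^2\le Ca$.
- The terms with $q=1$ total at most $C(\sum_{i\in S}\lambda_i^2\theta_i^{2p-2})^{1/2}\le C\sqrt{a\gamma_S}$.
- The terms with $q=0$ equal $\gamma_S\langle w,x\rangle^p$, up to an error of $C\sum_{i\in S}\lambda_i\theta_i^{p+1}\le C\gamma_Sa/\lambda_r\le Ca$.

Adding $\|F\|\le pa$ proves (a). ∎

In the two constructions below that use $F$, the noise also contains a term $Ma\,v_1^{\otimes p}$ with $M>2p$. Apply Lemma 1 to $T$ with $N=F$. The first weight exceeds all others by more than $2\|F\|$, and $Fv_1^{p-1}=0$. So the first output is exactly $(\lambda_1+Ma)v_1^{\otimes p}$, and $R_2$ is $\emptyset$-tilted.

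### C.2 Proof of part (i)

The hypothesis gives $\varepsilon\le\lambda_r$. Take $I=\{2,\dots,r-1\}$, $\alpha=1/(4p)$ and $w=v_r\cos\alpha+v_1\sin\alpha$. Then $\|w^{\otimes p}-v_r^{\otimes p}\|\le\frac14$. Fix $M>\max\{2p,\,2C_4+2C_4^2\}$, so that $2\eta_S<Ma+\gamma_S/2$. Set
$$
a=c_1\varepsilon,\qquad E=F+Ma\,(v_1^{\otimes p}-v_r^{\otimes p}),\qquad W=(\lambda_r-Ma)v_r^{\otimes p}.
$$
For a small constant $c_1$, we have $\|E\|\le\varepsilon$ and $\gamma_I\le c_1^p\lambda_r$.

By Lemma 2(a), an $S$-tilted residual is within $\eta'=\eta_S+\gamma_S/4$ of
$$
\sum_{i\in I\setminus S}\lambda_iv_i^{\otimes p}+(\lambda_r-Ma-\gamma_S)v_r^{\otimes p}.
$$
For small $c_1$, the last weight is at least $\lambda_r/2$ and $\eta'\le\min\{c_0,\frac1{100}\}\lambda_r/2$. So Lemma 1 applies. The last weight is also less than $\lambda_r-2\eta'$, so the index $r$ cannot be chosen while $S\ne I$. By Lemma 2(b), steps $2,\dots,r-1$ exhaust $I$, and $R_r$ is $I$-tilted.

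By Lemma 1, the last output is $\mu x^{\otimes p}$ with $\|x-v_r\|\le\frac1{25}$. In particular $\langle w,x\rangle\ge\frac12$, and $|\mu|\le2\lambda_r$. The $v_1$-coordinate of $\mu x=R_rx^{p-1}$ is
$$
\mu\langle v_1,x\rangle=-\gamma_I\langle w,x\rangle^{p-1}\sin\alpha+\langle v_1,Nx^{p-1}\rangle .
$$
Hence
$$
\lambda_r\sin\angle(x,v_r)\ge\tfrac12\big(2^{1-p}\gamma_I\sin\alpha-\eta_I\big)\ge c\gamma_I-Ca .
$$
Moreover, $\gamma_I\ge c_1^p(\Gamma(\varepsilon)-2\varepsilon)$. So there is a constant $C_5$ such that the right side is at least $c\,\Gamma(\varepsilon)$ whenever $\Gamma(\varepsilon)\ge C_5\varepsilon$. For $j\ne r$ we have $\lambda_j\sin\angle(x,v_j)\ge\lambda_r/2\ge\Gamma(\varepsilon)/2$. This proves (i) when $\Gamma(\varepsilon)\ge C_5\varepsilon$.

Otherwise, an error of $c\varepsilon$ suffices. Rotate $v_1$ and $v_2$ in their plane by the angle $\varphi=\varepsilon/(2p\lambda_1)$, and let $E$ be the resulting change in the signal. Then $\|E\|\le\varepsilon$. By Lemma 1 with $\eta=0$, the run returns exactly the rotated components. Each of them makes an angle of at least $\varphi$ with $v_1$, and $\lambda_1\sin\varphi\ge c\varepsilon$. ∎

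### C.3 Proof of part (ii)

Take $I=\{2,\dots,r\}$, $w=v_1$, $W=0$ and $E=F+3pa\,v_1^{\otimes p}$. Choose $a$ so that $\gamma_I=3\lambda_r$. The first term of $\Gamma$ is its smallest, so $\Gamma(\varepsilon)\le6\lambda_r(\varepsilon/a)^p$. If $C$ is large, this gives $\|E\|\le4pa\le\varepsilon$. If $c$ is small, then $\eta:=\eta_I\le\min\{c_0,\frac1{400}\}\lambda_r$.

For $S\ne I$, Lemma 1 applies to an $S$-tilted residual. Its orthogonal part consists of the components in $I\setminus S$ and the spurious component $-\gamma_Sv_1^{\otimes p}$. So the residual remains tilted until the spurious component is chosen.

Suppose it is not chosen in steps $2,\dots,r-1$. At step $r$ we then have $I\setminus S=\{j\}$ and $\gamma_S\ge3\lambda_r-a\ge2\lambda_r$. Either $j=r$, or $r$ was chosen while $j$ was available. In both cases $\lambda_j\le\lambda_r+2\eta<\gamma_S-2\eta$. So the spurious component is chosen at step $r$.

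Whenever it is chosen, $\gamma_S\ge\lambda_r/2$, and Lemma 1 gives $\|z-v_1\|\le4\eta/\lambda_r\le\frac1{100}$. Together with the first output, this gives two outputs near $v_1$. A line makes an angle below $\pi/4$ with at most one $v_j$. Hence at most $r-1$ of the $v_j$ are that close to an output. ∎

## D Proof of Theorem 3

**Proof overview.** We apply Theorem 4 with the oracle estimates as reference vectors. These are nonlinear functions of the same noise tensor. The main task is to show that their errors are nevertheless nearly orthogonal.

### D.1 The oracle estimates

For a unit vector $x$, the variable $Gx^p$ is standard normal. A $1/(2p)$-net of the sphere then shows that $\|E\|\le\varepsilon_0:=C_0\sigma\sqrt d$ with probability at least $1-e^{-d}$.

Let $\Pi$ be the Frobenius projection onto the convex set of symmetric tensors with operator norm at most $\varepsilon_0$. It is 1-Lipschitz and commutes with orthogonal changes of basis. Let $y_i(E)$ be the vector $z$ of Lemma 1 for $R=P_i(v_i)+\Pi E$. It is unique, by (4) and stationarity.

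Put $h_i=\lambda_i(y_i-v_i)$, so that $\|h_i\|\le2\varepsilon_0$. When $\|E\|\le\varepsilon_0$, we have $Z_i^\circ=P_i(y_i)$. Lemma 4(a) then gives the first claim of the theorem.

**Lemma 3.** *Let $\nu=\sqrt{(\log d)/d}$ and $\varepsilon=C\sigma\sqrt d$. With probability at least $1-Cd^{-10}$, we have $\|H\|\le\varepsilon$ and, for all $i\ne j$,*
$$
|\langle v_i,h_j\rangle|\le\varepsilon\nu,\qquad|\langle h_i,h_j\rangle|\le\varepsilon^2\nu .
$$

*Proof.* **Spectral norm.** Given $E$ and $E'$, put $\Delta=\Pi E'-\Pi E$ and $y_i=y_i(E)$. By (4) and stationarity,
$$
\|h_i(E')-h_i(E)\|\le2\|\Delta y_i^{p-1}\|\le C\|\Delta(y_i,\cdot,\dots,\cdot)\|_F .
$$
In particular, each $h_i$ is $C$-Lipschitz. Summing the squares over $i$ gives
$$
\|H(E')-H(E)\|_F\le C\|Y(E)\|\,\|\Delta\|_F\le\ell(E)\,\|E'-E\|_F,\qquad\ell(E)=C\Big(1+\frac{\|H(E)\|}{\lambda_r}\Big).
$$

Now let $E'$ be an independent copy of $E$, and condition on $E$. For unit vectors $u$ and $x$, the variable $u^\top DH(E)[E']\,x$ is a centered Gaussian with standard deviation at most $\sigma\ell(E)$. Using two $\frac14$-nets and $r\le d$, we get
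$$
\Pr\big(\|DH(E)[E']\|>2t\sigma\ell(E)\ \big|\ E\big)\le2\cdot81^de^{-t^2/2}.
$$
So the conditional $L^d$ norm of $\|DH(E)[E']\|$ is at most $C\sigma\sqrt d\,\ell(E)$.

The law of $h_i$ is invariant under all orthogonal maps that fix $v_i$. Hence $\mathbb Eh_i$ is parallel to $v_i$, and $\|\mathbb EH\|\le2\varepsilon_0$. Let $X=(\mathbb E\|H\|^d)^{1/d}$, which is finite. Theorem 6 with $\Psi=\|\cdot\|^d$ gives
$$
X\le2\varepsilon_0+C\sigma\sqrt d\,(1+X/\lambda_r).
$$
Since $\sigma\sqrt d\le c\lambda_r$, the last term can be absorbed into the left side. Thus
$$
X\le C\sigma\sqrt d. \tag{11}
$$
By Markov's inequality, $\|H\|\le eX$ with probability at least $1-e^{-d}$.

**Inner products.** For $i\ne j$, the variable $\langle v_i,h_j\rangle$ has mean zero. By rotation invariance, $\kappa=\mathbb E\langle h_i,h_j\rangle$ does not change if $(v_i,v_j)$ is replaced by another orthonormal pair with the same weights and signs.

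The bound (11) holds for every orthonormal family whose weights are at least $\lambda_r$. Apply it to an auxiliary family with $n=\lfloor d/2\rfloor$ vectors of type $(s_i,\lambda_i)$ and $n$ vectors of type $(s_j,\lambda_j)$. Let $\widetilde H$ be its error matrix, and let $\mathbf 1'$ and $\mathbf 1''$ be the indicator vectors of the two groups. Then
$$
n^2|\kappa|=\big|\mathbb E\langle\widetilde H\mathbf 1',\widetilde H\mathbf 1''\rangle\big|\le n\,\mathbb E\|\widetilde H\|^2\le Cn\sigma^2d ,
$$
so $|\kappa|\le C\sigma^2$.

As functions of $E$, the variable $\langle v_i,h_j\rangle$ is $C$-Lipschitz and $\langle h_i,h_j\rangle$ is $C\varepsilon_0$-Lipschitz. Theorem 7 with $t=5\sqrt{\log d}$ and a union bound over all pairs finish the proof. ∎

### D.2 Verifying the hypotheses of Theorem 4

We work on the event that $\|E\|\le\varepsilon_0$ and the conclusions of Lemma 3 hold, with $\varepsilon\ge\varepsilon_0$. For $i\ne j$, put $q_{ij}=\langle v_i,y_j\rangle$ and $g_{ij}=\langle y_i,y_j\rangle$. Since $\varepsilon\le\lambda_r/3$,
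$$
|q_{ij}|\le\varepsilon\nu/\lambda_j\le\nu,\qquad\lambda_i|g_{ij}-q_{ij}|=|\langle h_i,y_j\rangle|\le2\varepsilon\nu,\qquad|g_{ij}|\le\nu .
$$
By stationarity, $(P_j(v_j)+E-P_j(y_j))y_j^{p-1}=0$. So the vector in (5) equals
$$
\sum_{i\notin S\cup\{j\}}s_i\lambda_iq_{ij}^{p-1}v_i-\sum_{i\in S}s_i\lambda_i\big(g_{ij}^{p-1}-q_{ij}^{p-1}\big)v_i-\sum_{i\in S}s_ig_{ij}^{p-1}h_i .
$$
In the first sum we have $\lambda_i\le2\lambda_j$. Hence every coefficient in the first two sums is at most $C\varepsilon\nu^2$ in absolute value. The third sum has norm at most $\|H\|\sqrt d\,\nu^2$. Thus (5) holds with
$$
\zeta=C\varepsilon\sqrt d\,\nu^2=C\sigma\log d .
$$
Since $\zeta\le\lambda_r$ and $d\sigma^2\le\lambda_r^2$,
$$
\Gamma(\zeta)\le d\zeta^3/\lambda_r^2\le C\sigma\log^3d\le C\sigma\sqrt d .
$$
Finally, $\Gamma_k(\zeta+\delta)\le2^p(\Gamma(\zeta)+\Gamma_k(\delta))$. So Theorem 4 applies and gives the stated bound. ∎

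## E Supporting theorems and lemmas

**Lemma 4.** *Let $\frac12\le\|y\|\le2$.*

*(a) If $\|z-y\|\le1$, then $\|z^{\otimes p}-y^{\otimes p}\|_F\le C\|z-y\|$.*

*(b) If $Z=\mu x^{\otimes p}$ and $\beta=\|Z-y^{\otimes p}\|_F\le c$, then $Z=z^{\otimes p}$ for some $z$ with $\|z-y\|\le C\beta$.*

*Proof.* For (a), telescoping gives the bound $p\max\{\|y\|,\|z\|\}^{p-1}\|z-y\|$.

For (b), rescale so that $\|y\|=1$ and $\beta\le\frac12$. Then $Zy^p\ge1-\beta>0$, so $Z=z^{\otimes p}$ for some $z$ with $\alpha=\langle z,y\rangle>0$. We have $|\alpha-1|\le|\alpha^p-1|\le\beta$. The part of $(Z-y^{\otimes p})y^{p-1}$ orthogonal to $y$ is $\alpha^{p-1}(z-\alpha y)$, and $\alpha^{p-1}\ge\frac12$. Hence $\|z-\alpha y\|\le2\beta$, and $\|z-y\|\le3\beta$. ∎

**Theorem 5 (Banach [12]).** *For a real symmetric tensor $A$, the maximum of $|A(x_1,\dots,x_p)|$ over unit vectors is attained with $x_1=\dots=x_p$.*

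**Theorem 6 (Pisier [13, Theorem 2.2]).** *Let $f$ be a locally Lipschitz map between finite-dimensional normed spaces, and let $\Psi$ be convex. Let $g$ and $g'$ be independent copies of a centered Gaussian vector. Then, whenever the expectations exist,*
$$
\mathbb E\,\Psi\big(f(g)-\mathbb Ef(g)\big)\le\mathbb E\,\Psi\big(\tfrac\pi2Df(g)[g']\big).
$$

**Theorem 7 (Gaussian concentration [14, Theorem 5.6]).** *If $f$ is a real $L$-Lipschitz function and $g$ is a standard Gaussian vector, then $\Pr(|f(g)-\mathbb Ef(g)|>Lt)\le2e^{-t^2/2}$ for all $t>0$.*
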